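# The Price of Settling on a Probabilistic Prediction Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much error a learner must accumulate while it settles on an explanation of a random sequence. The sequence, over a finite alphabet, is generated by the $i$-th member of a countable collection of prediction functions. DeSantis, Markowsky and Wegman showed that a consensus of the collection predicts at a total cost of $O(\log i)$. They left open how quickly the underlying cause can be found.

We consider deterministic learners that make finitely many queries to the collection at each step and forecast from a list of at most $k$ functions. On every collection, the learner must almost surely stop changing its list. We prove that any bound $L(i)$ on the total expected squared error of such a learner satisfies $\limsup L(i)/i\ge 4/k$. The constant is exact: it is approached by ranking the functions according to likelihood times $1/i^2$. More generally, every achievable bound is achieved by ranking with some weights, up to a factor $1+\epsilon$ and an additive $O(\log i)$.

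The lower bound needs functions whose predictions depend on the past. For oblivious functions we construct a deterministic learner that settles on one function with total expected squared error $O(\log i)$.

## 1 Introduction

A learner may want good forecasts, or it may want a theory that it will eventually keep. We study what the second wish costs when the theories are probabilistic and the learner has to forecast with those it currently holds.

The classical way to settle is Occam's razor. In Gold's version [Go], one holds the first theory in a list that the data have not contradicted. If the $i$-th theory is true, this makes fewer than $i$ mistakes. Barzdin and Freivalds [BaFr] showed that a weighted vote needs only $O(\log i)$ mistakes. For theories that predict with certainty, the two wishes are compatible. One holds the first uncontradicted theory that agrees with the vote.

DeSantis, Markowsky and Wegman [DMW] carried both methods over to probabilistic theories. They give the $i$-th function a weight, for instance $6/(\pi i)^2$, and call weight times likelihood its *validity*. To predict, they average the functions in proportion to validity. To find the cause, they choose the most valid function. For the first method they prove a logarithmic bound. For the second they assert convergence under distinguishability assumptions, and they raise the speed of convergence as an open question.

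It is now known that the most valid function can forecast exponentially worse than the average [PoHu1]. One might blame this on the particular rule and look for a better one. We show that a deterministic learner that always settles cannot escape the cost. Whatever guarantee it offers, a rule based on validity offers essentially the same guarantee for all $i$ at once. The best linear guarantee has constant 4, and the weights $6/(\pi i)^2$, offered in [DMW] as an illustration, give that constant.

An example conveys the idea. Suppose all theories describe a fair coin, except at occasional tosses where the learner's favorite predicts a slight bias. If the learner keeps a false favorite, it pays for that bias, and the toss says nothing about which of the other theories is better. If it drops the favorite just before the toss, we halve the bias used from then on. Evasion therefore saves very little, and a learner that settles must eventually stop evading. It has to pay for testing the theories one at a time.

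This example uses functions that react to the past. Our second main result shows that this is essential. If the functions are oblivious, a deterministic learner can use its early observations to choose an order of preference that the functions cannot anticipate. It then settles at logarithmic cost.

Section 2 describes the model and the results. Section 3 discusses earlier work and Section 4 some consequences. Section 5 contains the proofs.

## 2 The model

A prediction function assigns a distribution for the next symbol to each finite string. It is *oblivious* if this distribution depends only on the length of the string. A general prediction function is called *dependent*.

As in [DMW], the learner consults the collection $f_1,f_2,\ldots$ through an oracle. We allow any finite number of queries at each step, including queries about future strings. The learner then names a list of at most $k$ functions and forecasts with some mixture of their predictions. For $k=1$ it simply announces a theory.

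We measure speed by the *loss*, the expected sum over all time of the squared distance between the forecast and the generator's prediction. Elapsed time would be unsuitable, because two functions can agree for arbitrarily long. Summed squared distance is also what [DMW] use to define distinguishability.

The answer involves the function
$$\varphi(z)=\begin{cases}z,&0\le z\le1,\\ 1+\ln z,&z\ge1.\end{cases}$$
For positive weights $w_1,w_2,\ldots$ summing to one, put
$$\Lambda_w(i)=\sum_{j\ne i}\varphi(w_j/w_i).$$

Theorem 1 constructs, for each deterministic learner, a collection of nearly fair coins. If the learner settles on it with finite loss under every generator, then for some weights $w$ its loss is at least $(1-\epsilon)\Lambda_w(i)/k-1$ for every $i$. Theorem 2 shows that this is tight: loss $(1+\epsilon)\Lambda_w(i)/k+O(\log i)$ is achievable for every $w$. Theorem 3 gives loss $O(\log i)$ for oblivious collections.

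The lower bound has two extensions. It holds for black-box collections of pairwise distinguishable Markov models, provided the learner also guarantees some bound, depending only on $i$, on its expected number of changes. It also holds for computable learners that are given a program for the collection.

There are limits to these statements. The hard collection depends on the learner. The lower bound does not cover randomized learners. Nor does it cover learners that settle only on distinguishable collections and promise no bound on their changes. Our upper bounds concern squared error, not entropy.

## 3 Comparison with earlier work

Solomonoff [So] proved that the total squared error of a mixture is at most $\ln(1/w_i)$. The corresponding entropy bound on every sequence is Theorem 1 of [DMW]. Logarithmic lower bounds hold for all predictors; see Hutter [Hu].

The closest work is by Poland and Hutter [PoHu1, PoHu2]. They bound the loss of the most valid function, the static MDL predictor, by $21/w_i$. They also give classes of $N$ equally weighted functions on which its loss has order $N$. Li, Mao, Teng and Yang [LMTY] extend such upper and lower bounds to approximate maximizers of validity. Leike and Hutter [LeHu] use oscillations of shrinking size to show that the most valid function need not settle.

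These negative results concern rules that maximize validity, exactly or approximately. Ours assumes nothing about how the list is chosen. To our knowledge, no lower bound beyond the logarithmic one was known for the loss of arbitrary learners that settle.

For nonprobabilistic functions, linear lower bounds are known on the number of *changes* made by deterministic learners that must name indices in a given list [FBP]. They do not bound the loss, which remains logarithmic in that setting.

We borrow several ideas. Charging the alternative that an algorithm currently occupies is the adversary of Borodin, Linial and Saks [BLS]. The resulting statistical problem resembles the sequential search problems of Posner and Rumsey [PoRu] and Zigangirov [Zi]. Passing from a bound for every prior to a single dominating rule follows Wald's complete class method [Wa]. Lemma 4 combines perturbation of the leader [Ha, KaVe] with square roots of likelihoods, as used by Barron and Cover [BaCo]. Our main contributions are Theorems 1 and 3; Theorem 2 serves to show that the first is exact.

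## 4 Possible applications

A consensus is expensive to maintain, so one may wish to prune it to a few functions that eventually stay fixed. Theorems 1 and 2 give the worst-case price of doing this deterministically. Keeping $k$ functions divides the linear loss by $k$, and no fixed $k$ restores the logarithmic bound.

The results also bear on the choice of weights. Among the weights proportional to $i^{-\alpha}$, the bound for prediction is asymptotically best as $\alpha$ approaches 1. For settling, the best exponent is 2.

Finally, [DMW] interpret oblivious functions as experiments planned in advance, and dependent functions as experiments chosen in the light of earlier outcomes. Theorems 1 and 3 separate these two situations exponentially, when the choice of experiments is not in the learner's hands.

## 5 Formal treatment

Let $\mathcal Y$ be an alphabet of size $Y$, where $2\le Y<\infty$. Write $s_t$ for the prefix of length $t$ of a sequence $s$.

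**Definition 1** A *prediction function* $f$ assigns to each string $x$ a distribution $f(x,\cdot)$ on $\mathcal Y$ with rational probabilities. We write $f(x)$ for the probability that $f$ generates the prefix $x$. For a collection $F=(f_1,f_2,\ldots)$, $P_i$ and $E_i$ denote probability and expectation when $f_i$ generates $s$.

For distributions $p,q$ put
$$\|p-q\|=\frac1{\sqrt2}\sum_y|p(y)-q(y)|,\qquad h(p,q)^2=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2.$$
The first distance equals the $L_2$ distance when $Y=2$, and is at least the $L_2$ distance in general. Our lower bounds use $Y=2$, so all our loss bounds also hold for $L_2$. Inside a distance at time $t$, we abbreviate $f(s_t,\cdot)$ to $f$.

We use the following standard facts.

- Both $\|p-q\|^2$ and $h(p,q)^2$ are at most the Kullback–Leibler divergence. Also $\|p-q\|^2\le\min(2,\,2h(p,q)^2)$.
- For any $f$, the ratio $f(s_t)/f_i(s_t)$ is a nonnegative supermartingale under $P_i$.
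- A nonnegative supermartingale converges almost surely. Started at $a$, it ever reaches level $b$ with probability at most $a/b$ (Ville's inequality).

**Definition 2** A *$k$-learner* is a deterministic procedure, not necessarily computable, with an oracle for the values $f_j(x,\cdot)$. For every collection and every input $s_t$ it stops after finitely many queries. It outputs a nonempty set $S_t$ of at most $k$ indices, called its list, and a forecast $p_t$ in the convex hull of $\{f_j(s_t,\cdot):j\in S_t\}$.

**Definition 3** The learner *settles* on a sequence if $S_t$ is eventually constant. Put
$$\mathrm{Loss}(i)=E_i\sum_{t\ge0}\|p_t-f_i\|^2,\qquad \mathrm{Chg}(i)=E_i\,\#\{t:S_{t+1}\ne S_t\}.$$
The learner *succeeds* on $F$ if, for every $i$, it settles $P_i$-almost surely and $\mathrm{Loss}(i)<\infty$.

For $k=1$, success implies that the final function is almost surely not distinguishable from the generator on the observed sequence, in the sense of [DMW, Section 2]. Any lower bound on the loss also bounds from below the expected excess entropy of the forecasts over that of the generator.

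### 5.1 Learning without settling.

We need the following version of Theorem 3 of [DMW].

**Lemma 1** *There is a prediction function $G$, computable with finitely many queries per value, such that $G(x)\ge f_i(x)/(2Yi^3)$ for all $i$ and $x$. Consequently $D=\sum_t\|G-f_i\|^2$ satisfies $E_iD\le\ln(2Yi^3)$.*

**Proof.** Let $\tilde f_j$ predict uniformly at the times $t$ with $Y^t<j$, and agree with $f_j$ afterwards. Then $\tilde f_j(x)\ge f_j(x)/(Yj)$. Set
$$G(x)=\sum_j\frac{\tilde f_j(x)}{j(j+1)}.$$
All but finitely many $\tilde f_j(x)$ equal $Y^{-|x|}$, so the sum can be computed exactly. By the chain rule for divergence,
$$E_i\sum_{t<n}\|G-f_i\|^2\le E_i\ln\frac{f_i(s_n)}{G(s_n)}\le\ln(2Yi^3).\qquad\square$$

Suppose we announce at time $t$ the function nearest to $G$ among the first $Y^t$. Once $Y^t\ge i$, its distance from $f_i$ is at most $2\|G-f_i\|$. This 1-learner has loss $O(\log 2i)$. So forecasting with one function at a time is cheap, as long as one need not settle.

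### 5.2 Learning in order to settle on a cause.

Our potential for a pair of functions is
$$V(a,b)=a\varphi(b/a)+b\varphi(a/b)=\min(a,b)\,\big(2+|\ln(a/b)|\big).$$
It extends continuously by zero when $ab=0$. It is symmetric and homogeneous of degree one. For $a,b>0$ it is twice continuously differentiable, and direct calculation gives
$$\frac{\partial V}{\partial b}=\varphi(a/b),\qquad \frac{\partial^2V}{\partial b^2}=-\frac{\min(a,b)}{b^2}\ge-\frac a{b^2},\qquad V\le2\sqrt{ab}\le a+b.\tag{1}$$

The next lemma explains where the weights come from.

**Lemma 2** *Let $M_1,M_2,\ldots$ be finite nonnegative numbers. Suppose that, for every $N$ and all positive $\pi_1,\ldots,\pi_N$,*
$$\sum_{i\le N}\pi_iM_i\ \ge\sum_{i<j\le N}V(\pi_i,\pi_j).\tag{2}$$
*Then there are positive weights $w$ summing to one with $M_i\ge\Lambda_w(i)$ for every $i$. Moreover $\limsup M_i/i\ge4$.*

**Proof.** Fix $N\ge2$ and minimize the left side of (2) minus the right side over the closed probability simplex. The minimum $\lambda$ is nonnegative.

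A minimizer $\pi$ has no zero coordinate. Indeed, moving a small mass $u$ into such a coordinate would increase the right side by at least $u\ln(1/u)-O(u)$, and change the left side by $O(u)$.

The partial derivatives at $\pi$ are therefore all equal. By (1) they are
$$M_i-\sum_{j\le N,\ j\ne i}\varphi(\pi_j/\pi_i).$$
Multiplying by $\pi_i$ and summing shows that their common value is $\lambda$. Hence
$$M_i\ge\sum_{j\le N,\ j\ne i}\varphi(\pi_j/\pi_i)\qquad(i\le N).\tag{3}$$

Since $\varphi(z)\ge\ln z$, we get $e^{-M_j}\le\pi_j/\pi_1\le e^{M_1}$. Along a subsequence of values of $N$, every ratio $\pi_j/\pi_1$ thus converges to a positive number $w_j$. Passing to the limit in each fixed partial sum of (3) gives $M_i\ge\Lambda_w(i)$. Since $\Lambda_w(1)$ is finite and $\varphi(z)\ge\min(z,1)$, the $w_j$ are summable. Normalizing them does not change $\Lambda_w$.

For the last claim take $\pi_j=j^{-2}$ in (2). By Stirling's formula,
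$$\sum_{i\le N}\frac{M_i}{i^2}\ \ge\ \sum_{j\le N}\frac{2(j-1)+2\ln(j^j/j!)}{j^2}=4\ln N-O(1).$$
This is impossible if $\limsup M_i/i<4$. $\square$

**Theorem 1** *Let $Y=2$ and $0<\epsilon<1$. For every $k$-learner there is a collection $F$, with all probabilities within $\epsilon$ of $1/2$, that has the following property. If the learner succeeds on $F$, then for some weights $w$*
$$\mathrm{Loss}(i)\ge(1-\epsilon)\frac{\Lambda_w(i)}k-1\quad\text{for every }i,$$
*and $\limsup \mathrm{Loss}(i)/i\ge4(1-\epsilon)/k$.*

**Proof.** Choose a rational $\delta>0$ with $4\delta\le\epsilon$ and $3\delta^2\le1/k$.

*The collection.* Begin with every function a fair coin, and put $t_0=0$. For $r=1,2,\ldots$ proceed as follows.

Run the learner, with the present collection, on all strings of length $t_{r-1}$. Choose $t_r>t_{r-1}$ greater than the length of every string queried in these runs. For a string $x$ of length $t_r$, let $A_r$ be the list that was output on its prefix of length $t_{r-1}$. Along $x$, put
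$$\delta_r=\delta\,2^{-\#\{1\le q<r\,:\,A_{q+1}\ne A_q\}}.$$
Set $f_j(x,1)=1/2+\delta_r$ for $j\in A_r$, and leave the other functions fair at $x$.

Let $F$ be the limiting collection. No answer used in one of these runs is changed afterwards. Therefore, with oracle $F$, we have $S_{t_r}=A_{r+1}$ on every sequence.

*What the learner pays.* Call round $r$ *evaded* if $A_{r+1}\ne A_r$. The bias halves after each evaded round, so the sum of $2\delta_r^2$ over evaded rounds is less than $3\delta^2$.

In any other round the list at time $t_r$ is $A_r$, and the forecast must be $1/2+\delta_r$. If the generator is outside $A_r$, this costs $2\delta_r^2$. Define
$$C_{ij}=E_i\sum_r2\delta_r^2\,\mathbf 1[j\in A_r,\ i\notin A_r].$$
Since $|A_r|\le k$,
$$\sum_{j\ne i}C_{ij}\le k\,(\mathrm{Loss}(i)+3\delta^2).\tag{4}$$

If the learner settles on a list without the generator, then $\delta_r$ is eventually constant and the accumulated error is infinite. Success therefore implies
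$$P_i(i\notin S_t)\to0\qquad(t\to\infty).\tag{5}$$

*The potential falls slowly.* Fix positive $\pi_1,\ldots,\pi_N$. For $i<j\le N$ let
$$W_{ij}(t)=\sum_{|x|=t}V\big(\pi_if_i(x),\pi_jf_j(x)\big).$$
Consider one string $x$, and put $a=\pi_if_i(x)$ and $b=\pi_jf_j(x)$. If the two functions agree at $x$, its two extensions together contribute $V(a,b)$, by homogeneity.

Otherwise $|x|=t_r$ and exactly one of the two indices, say $j$, is in $A_r$. By Taylor's theorem and (1), the extensions contribute
$$\tfrac12V\big(a,b(1+2\delta_r)\big)+\tfrac12V\big(a,b(1-2\delta_r)\big)\ \ge\ V(a,b)-\frac{2\delta_r^2\,a}{(1-2\delta)^2}.$$
Summing over strings and times gives
$$V(\pi_i,\pi_j)-W_{ij}(t)\le\frac{\pi_iC_{ij}+\pi_jC_{ji}}{(1-2\delta)^2}.\tag{6}$$

*The potential must fall.* Split $W_{ij}(t)$ according to whether the list output on $x$ contains both $i$ and $j$.

Where it does, use $V\le a+b$. An index belongs to at most $k-1$ pairs within a list. So these terms, summed over all pairs, total at most $(k-1)\sum_i\pi_i$.

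Elsewhere use $V\le2\sqrt{ab}$. By the Cauchy–Schwarz inequality, these terms of $W_{ij}(t)$ total at most
$$2\sqrt{\pi_i\pi_j}\,\Big(\sqrt{P_i(i\notin S_t)}+\sqrt{P_j(j\notin S_t)}\Big),$$
which tends to zero by (5).

Now sum (6) over pairs, let $t\to\infty$, and apply (4). We obtain (2) with
$$M_i=\frac{k\,(\mathrm{Loss}(i)+3\delta^2)}{(1-2\delta)^2}+k-1.\tag{7}$$
Our choice of $\delta$ gives $\mathrm{Loss}(i)\ge(1-\epsilon)M_i/k-1$. Lemma 2 completes the proof. $\square$

The $\epsilon$ disappears when a guarantee is required to hold across collections. As in [DMW], a *Markov model* is a deterministic finite automaton with rational probabilities on its transitions.

**Corollary 1** *Let $Y=2$, and let $L$ and $B$ be finite-valued functions. Suppose a $k$-learner satisfies either of these conditions:*

1. *It succeeds on every collection, with $\mathrm{Loss}(i)\le L(i)$.*
2. *On every collection of pairwise distinguishable Markov models, $\mathrm{Loss}(i)\le L(i)$ and $\mathrm{Chg}(i)\le B(i)$.*

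*Then for some weights $w$ we have $kL(i)+k-1\ge\Lambda_w(i)$ for all $i$. Furthermore*
$$\limsup_{i\to\infty}\frac{L(i)}i\ge\frac4k,\qquad\frac1N\sum_{i\le N}L(i)\ge\frac Nk-1\quad\text{for every }N.$$

**Proof.** We first show that condition 2 also gives success, with loss at most $L$, on the collection $F$ of Theorem 1.

Given $n$, choose $T>n$ greater than the length of every string queried, with oracle $F$, on inputs of length at most $n$. From time $T$ onward, replace $f_j$ by a coin with probability $1/(j+2)$. The new functions are Markov models, and the squared distances between any two of them have infinite sum on every sequence. Nothing has changed through time $n$. Letting $n$ grow gives $\mathrm{Loss}(i)\le L(i)$ and $\mathrm{Chg}(i)\le B(i)$ on $F$, and hence success.

Under either condition we may thus replace $\mathrm{Loss}(i)$ by $L(i)$ in (7) and let $\delta\to0$. This gives (2) for $M_i=kL(i)+k-1$. Apply Lemma 2, and for the last inequality take all $\pi_i=1$. $\square$

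For $k=1$ the last bound is $N-1$, while the uniform consensus of the same $N$ functions has loss at most $\ln N$.

Opening the black box does not help a computable learner.

**Corollary 2** *Theorem 1 also holds for a computable learner that is given a program for the collection and gives a legal output whenever the program defines one. Here $F$ is computable and is presented by a suitable program.*

**Proof.** By the recursion theorem, the program for $F$ may use its own text. Change only the choice of $t_r$. At each length $t>t_{r-1}$, simulate the learner for $t$ steps on this program and on every string of length $t_{r-1}$. If all these runs have produced lists of between 1 and $k$ indices, put $t_r=t$. Otherwise leave every function fair at length $t$.

The program defines a collection whatever the learner does. Hence all the runs do finish, and every $t_r$ exists. Again $S_{t_r}=A_{r+1}$, and the rest of the proof is unchanged. $\square$

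#### 5.2.1 A matching learner.

We first strengthen Pinsker's inequality for nearby distributions.

**Lemma 3** *If $0<\epsilon\le1$ and $z\ge1+\epsilon$, then for all distributions $p,q$,*
$$\varphi(z)-\sum_{p(y)>0}p(y)\,\varphi\Big(z\frac{q(y)}{p(y)}\Big)\ \ge\ \min\Big(\|p-q\|^2,\frac{\epsilon^2}{32}\Big).$$

**Proof.** Put $\beta(r)=\varphi(z)-\varphi(zr)+r-1$ and $r_0=1/(1+\epsilon)$. The function $\beta$ is convex, and equals $r-1-\ln r$ for $r\ge r_0$. Omitting the argument $y$, the left side of the claim is
$$\sum_{p>0}p\,\beta(q/p)+\sum_{p=0}q.$$

Call a symbol *near* if $p>0$ and $q/p\ge r_0$. Let $a$ and $b$ be the sums of $|p-q|$ over the near symbols and over the others. We use the standard inequality
$$p\ln\frac pq-p+q\ge\frac{3(p-q)^2}{2(p+2q)}.$$
Together with Cauchy–Schwarz, it shows that the near symbols contribute at least $a^2/2$.

For $r<r_0$, convexity and $\beta(1)=0$ give
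$$\beta(r)\ge(1-r)\frac{\beta(r_0)}{1-r_0}\ge(1-r)\frac{1-r_0}2\ge(1-r)\frac\epsilon4.$$
So the other symbols, including those with $p=0$, contribute at least $\epsilon b/4$.

If $a+b\le\epsilon/4$, then $a^2/2+\epsilon b/4\ge(a+b)^2/2=\|p-q\|^2$. Otherwise scale $a$ and $b$ down until their sum is $\epsilon/4$, which gives the bound $\epsilon^2/32$. $\square$

**Theorem 2** *For all weights $w$, all $k$ and all $\epsilon>0$, there is a $k$-learner that succeeds on every collection, with*
$$\mathrm{Loss}(i)\le(1+\epsilon)\frac{\Lambda_w(i)}k+O(\log2i),\qquad \mathrm{Chg}(i)=O(\Lambda_w(i)+\log2i).$$
*The implied constants depend only on $\epsilon$, $k$ and $Y$.*

**Proof.** It suffices to take a rational $\epsilon\le1$ and obtain the factor $(1+\epsilon)^5$. Note that $\Lambda_w(i)\le1/w_i$ is finite. Put $\gamma=\epsilon^2/(32k)$, and let $G$ and $D$ be as in Lemma 1.

The learner works in epochs. If an epoch starts at time $t$, let $S$ consist of the $k$ indices $j\le\max(k,Y^t)$ with the largest validity $w_jf_j(s_t)$. At each time $t$ in the epoch compute
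$$d_t=\min_{j\in S}\|f_j-G\|.$$
If the sum of $d_t^2$ over the epoch, including the present step, is at most $\gamma$, output $S$ and forecast with its member nearest to $G$. Otherwise announce the single function nearest to $G$ among the first $Y^t$, and end the epoch with this step.

Let $Q=\sum_t\min(d_t^2,\gamma)$. Every epoch contributes at most $2\gamma$ to $Q$, and every completed epoch at least $\gamma$. Hence $\mathrm{Chg}(i)\le2E_iQ/\gamma$.

Put $g_t=\|G-f_i\|$. On an ordinary step $d_t^2\le\gamma$, and the forecast is within $d_t+g_t$ of $f_i$. On a closing step with $Y^t\ge i$ it is within $2g_t$. Using $(a+b)^2\le(1+\epsilon)a^2+2b^2/\epsilon$ and Lemma 1, we get
$$\mathrm{Loss}(i)\le(1+\epsilon)E_iQ+O(\log2i).$$

It remains to bound $E_iQ$. Put
$$z_t(j)=\frac{w_jf_j(s_t)}{w_if_i(s_t)}.$$
Only $O(\log2i)$ epochs start while $Y^t<i$, and we set these aside. In any later epoch, either $i\in S$, or every $j\in S$ starts with $z_t(j)\ge1$. In the second case call the epoch *spoiled* if some member of $S$ falls below $1/(1+\epsilon)$ during it.

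By Ville's inequality, $z_t(j)$ reaches 1 with probability at most $\min(1,w_j/w_i)\le\varphi(w_j/w_i)$. After each fall it returns with probability at most $1/(1+\epsilon)$. The expected number of spoiled epochs is therefore at most $2\Lambda_w(i)/\epsilon$. They contribute at most $\epsilon\Lambda_w(i)/(8k)$ to $E_iQ$.

Since $\varphi$ is concave and increasing, $\varphi((1+\epsilon)^2z_t(j))$ is a nonnegative supermartingale. Summing its expected decreases and applying Lemma 3 gives
$$E_i\sum_t\mathbf 1\Big[z_t(j)\ge\frac1{1+\epsilon}\Big]\min(\|f_j-f_i\|^2,\gamma)\le(1+\epsilon)^2\varphi(w_j/w_i).\tag{8}$$

Consider a step in one of the remaining epochs, and let $e_t=\min_{j\in S}\|f_j-f_i\|$. Either $i\in S$ and $e_t=0$, or all $k$ members satisfy the condition in (8). So the expected sum of $\min(e_t^2,\gamma)$ over these steps is at most $(1+\epsilon)^2\Lambda_w(i)/k$. Since $d_t\le e_t+g_t$,
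$$\min(d_t^2,\gamma)\le(1+\epsilon)\min(e_t^2,\gamma)+2g_t^2/\epsilon.$$
Altogether $E_iQ\le(1+\epsilon)^4\Lambda_w(i)/k+O(\log2i)$. This gives both bounds, and finiteness of $\mathrm{Chg}(i)$ shows that the learner settles. $\square$

**Example 1** For $w_j=6/(\pi j)^2$ this learner is computable, and
$$\Lambda_w(i)=(i-1)+2\ln\frac{i^i}{i!}+i^2\sum_{j>i}\frac1{j^2}<4i.$$
So the constant $4/k$ in Corollary 1 cannot be increased. For weights proportional to $j^{-\alpha}$, with $\alpha>1$,
$$\frac{\Lambda_w(i)}i\to\int_0^\infty\varphi(u^{-\alpha})\,du=1+\alpha+\frac1{\alpha-1},$$
which exceeds 4 unless $\alpha=2$.

#### 5.2.2 Oblivious prediction functions.

We now show that the linear lower bound fails for oblivious collections. We begin with $N\ge2$ functions.

**Definition 4** A *seed* is a vector $R\in\{1,\ldots,N\}^N$. The *score* of $j$ at time $t$ is $\sqrt{f_j(s_t)}/R_j$. The *$R$-leader* $J_t$ starts as the first index of highest score. It is replaced, again by the first index of highest score, exactly when some score exceeds twice its own.

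**Lemma 4** *Let $i\le N$. For every seed, the leader settles $P_i$-almost surely. The average over all seeds of $E_i\sum_th(f_{J_t},f_i)^2$ is at most $18\ln N$.*

**Proof.** Divide all scores by $\sqrt{f_i(s_t)}$. They then converge almost surely, and the largest limit is positive. A leader chosen late enough stays close to that largest limit, so it is never replaced.

Fix $s_t$, and put $u_j=\sqrt{f_j(s_t)}$ and $U=\sum_ju_j$. A leader $j$ has $u_j>0$, and if $R_j=r$ then $R_l\ge ru_l/(2u_j)$ for every $l\ne j$. For a uniform seed, $\Pr(R_l\ge z)\le e^{-(z-1)/N}$ for all real $z$. Therefore
$$\Pr_R(J_t=j)\le\frac1N\sum_{r=1}^Ne^{3/2}\exp\Big(-\frac{rU}{2u_jN}\Big)\le\frac{9u_j}U.$$

Let $Z_t=U/u_i$, so that $Z_0=N$ and $Z_t\ge1$. We have
$$E_i[Z_{t+1}\mid s_t]=Z_t\Big(1-\frac12\sum_j\frac{u_j}U\,h(f_j,f_i)^2\Big).$$
Taking logarithms and using Jensen's inequality gives
$$E_i\sum_t\sum_j\frac{u_j}U\,h(f_j,f_i)^2\le2\ln N.$$
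Combining the two bounds proves the lemma. $\square$

A deterministic learner has to take its seed from the data. The difficulty is that the data may supply randomness arbitrarily slowly, or never supply enough. We therefore use the fact that squared error is small near a nearly certain prediction. If $v=1-\max_yq(y)$ and $h=h(p,q)$, then
$$\|p-q\|^2\le4h^2(h^2+4v).\tag{9}$$
To see this, let $y^*$ maximize $q$. Writing $\sqrt p+\sqrt q=(\sqrt p-\sqrt q)+2\sqrt q$ and using Cauchy–Schwarz gives
$$\sum_y|p-q|\le2\sum_{y\ne y^*}|p-q|\le2h\,(h+2\sqrt v),$$
from which (9) follows.

**Lemma 5** *There is a 1-learner for lists of $N$ oblivious functions, computable uniformly in $N$, with the following property. For every $i\le N$ it settles $P_i$-almost surely, and with $P_i$-probability at least $3/4$ its total squared error is at most $648\ln N$.*

**Proof.** Let $K=N^N$ be the number of seeds, and put $\theta=(N^2K)^{-2}$. Let $H(x)=\frac1N\sum_jf_j(x)$.

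Let $T_j$ be the first time $T$, if there is one, at which $\max_{|x|=T}f_j(x)\le\theta/8$. Otherwise put $T_j=\infty$. Call the finite $T_j$ *checkpoints*. There are at most $N$ of them, and they do not depend on the data. Let $\tau$ be the first checkpoint $T$ with $H(s_T)\le\theta$, or infinity if there is none. Fewer than $1/\theta$ strings of a given length have $H(x)>\theta$. Hence
$$P_i(\tau>T_i)\le1/8.\tag{10}$$

*Choosing the seed.* For each checkpoint $T$, we assign a seed $\psi(x)$ to every string $x$ of length $T$ on which $\tau=T$. We require that, for all $j$ and $R$,
$$P_j\big(\tau=T,\ \psi(s_T)=R\big)\le\frac{P_j(\tau=T)+1/N}K.\tag{11}$$
Such an assignment exists. If the seeds are assigned independently and uniformly, the left side has mean $P_j(\tau=T)/K$. The strings concerned have $f_j(x)\le N\theta$. So the variances, summed over $j$ and $R$, total at most
$$\sum_j\sum_xf_j(x)^2\le N^2\theta=(NK)^{-2}.$$
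Some assignment therefore has every deviation at most $1/(NK)$. The learner takes the first assignment satisfying (11), found by exhaustive search.

*The learner.* Before time $\tau$, let $J_t$ be the leader for the seed $(1,\ldots,1)$. Announce $J_t$ if $h(f_{J_t},H)\le\eta$, where $\eta>0$ is chosen below. Otherwise announce the function nearest to $H$ in the distance $h$. If $H(s_t)=0$, announce 1.

At time $\tau$, discard the past. From then on, announce the $\psi(s_\tau)$-leader computed from the subsequent symbols.

*Error from time $\tau$ on.* The functions are oblivious, so the expected error from time $\tau$ on depends on $s_\tau$ only through $\tau$ and the seed. For each checkpoint, its average over seeds is at most $36\ln N$, by Lemma 4. Summing (11) over the checkpoints bounds the expected error of this phase by $72\ln N$.

*Error before time $\min(\tau,T_i)$.* For the leader with seed $(1,\ldots,1)$, put $a_t=h(f_{J_t},f_i)$. Also put $b_t=h(H,f_i)$ and $v_t=1-\max_yf_i(s_t,y)$. Lemma 4, the chain rule and the definition of $T_i$ give, respectively,
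$$E_i\sum_ta_t^2\le18K\ln N,\qquad E_i\sum_tb_t^2\le\ln N,\qquad\sum_{t<T_i}v_t\le1+\ln\frac8\theta.$$

If $J_t$ is announced and $a_t\le2\eta$, then (9) bounds the squared error by $16\eta^2(a_t^2+4v_t)$. In every other case the triangle inequality puts the announced function within $h$-distance $2b_t$ of $f_i$, so the squared error is at most $8b_t^2$.

Choose a rational $\eta$, depending only on $N$, with
$$16\eta^2\big(18K\ln N+4+4\ln(8/\theta)\big)\le\ln N.$$
The expected error before time $\min(\tau,T_i)$ is then at most $9\ln N$.

The two errors we have bounded have total expectation at most $81\ln N$. They make up the whole error when $\tau\le T_i$. Markov's inequality and (10) give the stated probability.

Finally, if $\tau<\infty$ the learner settles by Lemma 4. If $\tau=\infty$, then almost surely $J_t$ settles and $h(f_{J_t},H)\le a_t+b_t\to0$. So the learner eventually announces $J_t$ at every step. $\square$

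**Theorem 3** *There is a computable deterministic 1-learner that succeeds on every countable collection of oblivious prediction functions, with $\mathrm{Loss}(i)=O(\log2i)$. The implied constant depends only on $Y$.*

**Proof.** Let $G$ and $D$ be as in Lemma 1, and put $N_m=2^{2^m}$. In stage $m=1,2,\ldots$, run the learner of Lemma 5 on the first $N_m$ functions, using only the symbols that arrive during the stage. After each symbol, pass to the next stage if either of the following holds:

(a) the sum of $\|p_t-G\|^2$ over the stage exceeds $1300\cdot2^m$;

(b) $\sum_{j\le N_m}f_j(x)<G(x)/N_m$, where $x$ is the entire string observed.

Let $\rho_m$ be the $P_i$-probability of reaching stage $m$, and suppose $N_m\ge i$. Event (a) requires either $D>2^m$ or a squared error above $648\cdot2^m$ within the stage. By Lemma 5, the latter has probability at most $1/4$ given that the stage is reached. Event (b) requires $G(x)/f_i(x)>N_m$. By Ville's inequality, therefore,
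$$\rho_{m+1}\le\rho_m/4+P_i(D>2^m)+1/N_m.$$

Multiply by $2^{m+1}$ and sum over $m$, starting from the first $m$ with $N_m\ge i$. That first $m$ has $2^m=O(\log2i)$, and $\sum_m2^mP_i(D>2^m)\le2E_iD$. We obtain
$$\sum_m2^m\rho_m=O(\log2i).$$
By rule (a), the sum of $\|p_t-G\|^2$ in stage $m$ is at most $1300\cdot2^m+2$. Hence
$$\mathrm{Loss}(i)\le2E_iD+2\sum_m\rho_m(1300\cdot2^m+2)=O(\log2i).$$

Since $\rho_m\to0$, there is almost surely a last stage. We must show that the learner settles in it, even if $i$ is not among the functions of that stage.

Fix $m$ and a string $x$. Let $\mathcal E$ be the event that stage $m$ starts at $x$ and never ends. On $\mathcal E$, Lemma 1 and the failure of (b) give
$$f_i(s_t)\le c\sum_{j\le N_m}f_j(s_t)\qquad(t>|x|),$$
where $c=2Yi^3N_m$. Summing over long prefixes shows that $P_i(C\cap\mathcal E)\le c\sum_{j\le N_m}P_j(C)$ for every cylinder set $C$. The inequality then holds for every measurable $C$.

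Take $C$ to be the set of continuations of $x$ on which the learner of Lemma 5, started at $x$, does not settle. Every term on the right is zero. There are only countably many pairs $(m,x)$, so the learner settles almost surely. $\square$

The logarithm is necessary. Let $2^m$ oblivious functions predict, with certainty, the $2^m$ possible strings of $m$ initial bits. Averaged over these generators, every forecast of one of those bits has squared error at least $1/2$. So some $i\le2^m$ has loss at least $m/2$.

Thus the optimal worst-case loss of a deterministic learner that always settles is logarithmic in the index for oblivious collections and linear for dependent ones.

## References

[BaCo] Barron, A. R., and Cover, T. M., *Minimum Complexity Density Estimation*, IEEE Trans. Inform. Theory, 37, 1991.

[BaFr] Barzdin, J. M., and Freivalds, R. V., *On the Prediction of General Recursive Functions*, Soviet Math. Doklady, 13, 1972.

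[BLS] Borodin, A., Linial, N., and Saks, M. E., *An Optimal On-line Algorithm for Metrical Task System*, J. ACM, 39, 1992.

[DMW] DeSantis, A., Markowsky, G., and Wegman, M. N., *Learning Probabilistic Prediction Functions*, 29th Symposium on Foundations of Computer Science, 1988.

[FBP] Freivalds, R., Barzdins, J., and Podnieks, K., *Inductive Inference of Recursive Functions: Complexity Bounds*, in Baltic Computer Science, LNCS 502, 1991.

[Go] Gold, E. M., *Language Identification in the Limit*, Inf. Control, 10, 1967.

[Ha] Hannan, J., *Approximation to Bayes Risk in Repeated Play*, in Contributions to the Theory of Games III, 1957.

[Hu] Hutter, M., *Optimality of Universal Bayesian Sequence Prediction for General Loss and Alphabet*, J. Machine Learning Research, 4, 2003.

[KaVe] Kalai, A., and Vempala, S., *Efficient Algorithms for Online Decision Problems*, J. Comput. System Sci., 71, 2005.

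[LeHu] Leike, J., and Hutter, M., *Indefinitely Oscillating Martingales*, arXiv:1408.3169, 2014.

[LMTY] Li, Q., Mao, X., Teng, S.-H., and Yang, G., *Prediction Under Imperfect Compression: A Theory of Approximate MDL*, arXiv:2606.04834, 2026.

[PoHu1] Poland, J., and Hutter, M., *Asymptotics of Discrete MDL for Online Prediction*, IEEE Trans. Inform. Theory, 51, 2005.

[PoHu2] Poland, J., and Hutter, M., *MDL Convergence Speed for Bernoulli Sequences*, Statistics and Computing, 16, 2006.

[PoRu] Posner, E. C., and Rumsey, H., *Continuous Sequential Decision in the Presence of a Finite Number of Hypotheses*, IEEE Trans. Inform. Theory, 12, 1966.

[So] Solomonoff, R. J., *Complexity-Based Induction Systems: Comparisons and Convergence Theorems*, IEEE Trans. Inform. Theory, 24, 1978.

[Wa] Wald, A., *Statistical Decision Functions*, Wiley, 1950.

[Zi] Zigangirov, K. Sh., *On a Problem in Optimal Scanning*, Theory Probab. Appl., 11, 1966.
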